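# A SHORT PROOF OF CONVERSE DUALITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Mangasarian's converse to Wolfe's duality theorem for differentiable convex programs. The theorem states that a dual solution solves the primal problem if, near that solution, the objective is strictly convex or a constraint with positive multiplier is strictly concave. The proof minimizes one auxiliary function and uses no multiplier rule, separation theorem or second derivative. The same function settles the case of a convex quadratic objective with linear constraints, where a primal solution of equal value exists but need not be the given point.

**Introduction.** A converse duality theorem recovers a solution of a minimization problem from a solution of its dual. Dorn [4] proved such a theorem for quadratic programs. For the general dual of Wolfe [12], converses were given by Hanson [7], Huard [8] and Mangasarian [9]. The subject of this note is the theorem of [9].

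The proof in [9] applies the Kuhn-Tucker conditions to the dual problem and removes the resulting multipliers by inverting the Hessian of the Lagrangian. Craven and Mond [3] use the Fritz John conditions instead, again with a nonsingular Hessian. Strict convexity, however, does not make the Hessian nonsingular.\* The strict converse theorem of [10, Chap. 8] avoids the Hessian, but it rests on Wolfe's theorem and assumes that the primal problem has a solution.

The shortest earlier route to the strictly convex case known to the writer is to differentiate the Lagrangian dual function (compare [5] and [1, Chap. 6]). One shows that the Lagrangian attains its minimum for all nonnegative multipliers near the optimal one, proves that the minimizers converge, and passes to the limit in difference quotients. This does not cover the quadratic case, where the minimum may be lost under arbitrarily small changes of the multiplier.

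The present proof replaces these steps by a single unconstrained minimization. It produces one competing dual point, and the optimality conditions are read off from one inequality. In the strictly convex case there is no small parameter and no passage to the limit. The quadratic case needs one further paragraph, and neither Farkas' lemma nor linear programming duality is used.

The auxiliary function is not new. Up to a constant it is the augmented Lagrangian of Rockafellar [11], and the competing dual point is one step of the method of multipliers, whose ascent property is well known [2]. The closest earlier result is that of [11]: for a convex program with no duality gap, the primal solutions are the minimizers of the augmented Lagrangian at an optimal multiplier. What is offered here is the use of that step to prove the converse theorem directly, with nothing assumed about the gap or about primal feasibility. No result from the references is used in the proof.

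Vectors are columns, a prime indicates transposition, $|x|$ is the Euclidean norm, and $\nabla$ is the gradient in $x$ with $u$ held fixed. Throughout, $\varphi$ is convex and $g_1,\dots,g_m$ are concave, all differentiable on $\mathbb R^n$. The *primal* problem is

$$\text{Minimize } \varphi(x)\quad\text{subject to}\quad g(x)\ge 0, \tag{1}$$

and the *dual* problem is

$$\text{Maximize } \psi(x,u)\equiv\varphi(x)-u'g(x)\quad\text{subject to}\quad \nabla\psi(x,u)=0,\quad u\ge 0. \tag{2}$$

The direct theorem is recalled only for comparison.

**Wolfe's Duality Theorem** ([12], Theorem 2). *Under the Kuhn-Tucker constraint qualification, every solution $x^0$ of (1) extends to a solution $(x^0,u^0)$ of (2), and $\varphi(x^0)=\psi(x^0,u^0)$.*

The converse is stated below without the second derivatives and the constraint qualification assumed in [9].

**The Converse Duality Theorem.** *Suppose that $(x^0,u^0)$ solves (2).*

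(a) *If, in some neighborhood of $x^0$, either $\varphi$ is strictly convex or some $g_i$ with $u_i^0>0$ is strictly concave, then $x^0$ solves (1) and $\varphi(x^0)=\psi(x^0,u^0)$.*

(b) *If $\varphi$ is quadratic with Hessian $R$ and $g$ is affine, then (1) has a solution $\bar x$ with $\varphi(\bar x)=\psi(x^0,u^0)$ and $R\bar x=Rx^0$.*†

*Proof:* Put $\lambda(x)=\psi(x,u^0)-\psi(x^0,u^0)$. This function is convex, and it vanishes together with its gradient at $x^0$, so $\lambda\ge0$. Define

$$h_i(x)=\min\{g_i(x),u_i^0\},\qquad \theta(x)=\lambda(x)+\sum_{i=1}^m\int_0^{g_i(x)}\min\{\tau,u_i^0\}\,d\tau. \tag{3}$$

Since $u_i^0\ge0$, the integrand is negative for $\tau<0$ and nonnegative for $\tau\ge0$. Hence each integral, and each product $h_i(x)g_i(x)$, is nonnegative. In particular $\theta\ge\lambda\ge0$. By the chain rule,

$$\nabla\theta(x)=\nabla\varphi(x)-\sum_{i=1}^m\bigl(u_i^0-h_i(x)\bigr)\nabla g_i(x). \tag{4}$$

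Suppose that $\nabla\theta(\bar x)=0$, and put $\bar u=u^0-h(\bar x)\ge0$. By (4), the pair $(\bar x,\bar u)$ is feasible for (2). Since $(x^0,u^0)$ is optimal,

$$0\ \ge\ \psi(\bar x,\bar u)-\psi(x^0,u^0)\ =\ \lambda(\bar x)+\sum_{i=1}^m h_i(\bar x)g_i(\bar x). \tag{5}$$

Every term on the right is nonnegative, so every term is zero. The equation $h_i(\bar x)g_i(\bar x)=0$ excludes $g_i(\bar x)<0$, and it forces $u_i^0=0$ when $g_i(\bar x)>0$. Thus

$$\lambda(\bar x)=0,\qquad g(\bar x)\ge0,\qquad (u^0)'g(\bar x)=0. \tag{6}$$

Consequently $\bar x$ solves (1) with the required value, since $g(x)\ge0$ implies

$$\varphi(x)\ \ge\ \psi(x,u^0)\ \ge\ \psi(x^0,u^0)\ =\ \psi(\bar x,u^0)\ =\ \varphi(\bar x).$$

It remains to find a stationary point $\bar x$ of $\theta$.

In case (a), $\lambda$ is strictly convex near $x^0$. Therefore $x^0$ is its only zero, since a second zero would make $\lambda$ vanish on a segment issuing from $x^0$. Let $\delta>0$ be the minimum of $\lambda$ on the sphere $|x-x^0|=1$. By convexity,

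$$\theta(x)\ge\lambda(x)\ge\delta\,|x-x^0|\qquad\text{for } |x-x^0|\ge1 .$$

So $\theta$ attains its minimum at some $\bar x$, and $\lambda(\bar x)=0$ in (6) gives $\bar x=x^0$. This proves (a).

In case (b), write $a_i$ for the constant vector $\nabla g_i$. By (4), $\nabla\theta$ is continuous and has the form $\nabla\theta(x)=Mx-c$, where the symmetric matrix $M=R+\sum_{i\in I}a_ia_i'$ and the vector $c$ depend only on the set $I=\{i: g_i(x)<u_i^0\}$. Since $\theta\ge0$, for each $k=1,2,\dots$ the function $\theta(x)+|x|^2/(2k)$ has a minimizer $x^k$, and comparison with $x=0$ gives $|x^k|^2\le2k\,\theta(0)$. Pass to a subsequence on which $I$ is constant. Along it,

$$Mx^k-c=\nabla\theta(x^k)=-x^k/k\ \longrightarrow\ 0. \tag{7}$$

The range of $M$ is closed, so it contains $c$, and hence also $x^k=k(c-Mx^k)$. A symmetric matrix is invertible on its range, so $Mx^k\to c$ implies that $x^k$ converges. By (7), the limit $\bar x$ is a stationary point of $\theta$. Finally, by (6), $\bar x$ minimizes $\lambda$, whence $0=\nabla\lambda(\bar x)=R(\bar x-x^0)$. This proves (b). ∎

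The hypothesis of (a) served only to show that $x^0$ is the sole minimizer of $\psi(\cdot,u^0)$. This is also true when $\psi(\cdot,u^0)$ has a nonsingular, and hence positive definite, Hessian at $x^0$. The proof therefore covers that form of the converse theorem as well.

**Different Constraints.** The following pair of problems is also considered in [9]:

| *Primal* | *Dual* |
|---|---|
| Minimize $\varphi(x)$ | Maximize $\psi(x,u)-x'\nabla\psi(x,u)$ |
| subject to $g(x)\ge0,\ x\ge0$ | subject to $\nabla\psi(x,u)\ge0,\ u\ge0$ |

Append the affine functions $x_1,\dots,x_n$ to $g$, with multiplier vector $w\ge0$. The Lagrangian becomes $\psi(x,u)-w'x$, and the equality constraint of (2) becomes $w=\nabla\psi(x,u)$. Eliminating $w$ yields exactly the dual in the table. Parts (a) and (b) therefore hold for this pair under the same hypotheses on $\varphi$ and $g$, with the optimal value of the new dual in place of $\psi(x^0,u^0)$. The qualification imposed on the dual constraints in [9] is not needed for the converse.

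---

\*For $\varphi(x)=x^4$ and $g(x)=x$, the dual is to maximize $-3x^4$ subject to $u=4x^3\ge0$. At its solution $(0,0)$ the Hessian of the Lagrangian is zero. This example satisfies the hypotheses of the theorem in [9] but is not covered by the argument printed there. A correction to [9] appeared in 1963. The writer has not been able to consult it, and it may address this point or the one in the next footnote.

†Part (b) is the last sentence of the theorem in [9], understood in the sense of Dorn [4], to whom [9] refers for its proof. Read literally, as asserting that $x^0$ itself solves (1), that sentence is false. For $\varphi(x)=x_1^2+x_2$ and $g(x)=x_2$, the dual constraints are $x_1=0$, $u=1$, and the dual objective is zero at every feasible point. So $x^0=(0,-1)'$, $u^0=1$ solves (2), although $g(x^0)<0$. The existence of the stationary point in (b) could also be deduced from the Frank-Wolfe theorem [6]. The standard regularization device used in (7) keeps the proof self-contained.
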